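# Well-Conditioned Analytic Diagonalisation of Slightly Perturbed Nonlinear Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an $n\times n$ matrix function, analytic and bounded by one in an open set, and let $0<\varepsilon\le1$. We prove that on any compact subset, $T+E=UDV$ for a constant matrix $E$ with $\|E\|\le\varepsilon$, where $D$ is analytic and diagonal, and $U,V$ are analytic with condition numbers at most $(2n/\varepsilon)^C$. The exponent depends only on the two sets. For the unit disc inside the disc of radius $1+\tau\le2$, one can require that at most $m$ entries of $D$ are non-constant. The condition numbers are then at most $(400/\varepsilon)^{n/m}$ times a fixed polynomial in $n/(\varepsilon\tau)$. The resulting exponent of $1/\varepsilon$ is optimal up to an absolute additive constant.

**AMS subject classifications:** 65F15, 15A21, 47A56

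**Key words:** Nonlinear eigenvalue problem, analytic singular value decomposition, Smith form, approximate diagonalisation, condition number.

## 1. Introduction

We study the nonlinear eigenvalue problem (NEP)

$$T(\lambda)x=0 \tag{1.1}$$

for an $n\times n$ matrix $T$, $n\ge2$, which depends analytically on a complex parameter. Polynomial and delay eigenvalue problems are of this kind, and a survey is given in Ref. [12].

Many methods begin by trading (1.1) for a scalar equation. The determinant provides an analytic one, but its size says little about the backward error $\sigma_{min}(T(\lambda))$. Kublanovskaya [13], Li [16] and Dai and Bai [6] used the trailing entries of a QR or LU factor, which are smooth only locally. Guo *et al.* [11] applied the Newton method to the smallest singular value itself, and Chen and Dai [4] replaced the singular value decomposition (SVD) in each step by inverse iteration.

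The analysis of Chen and Dai starts from the assertion [4, Lemma 3.1] that an analytic matrix function of a complex variable has an analytic SVD throughout its domain. Such a decomposition would split (1.1) globally into scalar equations with no loss of accuracy. It exists for one real variable [3]. For a complex variable there may not even be a continuous SVD, as Example 4.1 shows. This does not contradict the local convergence theorem of [4], which involves only a simple smallest singular value. It does leave open whether a stable global splitting is possible.

The natural substitute for an analytic SVD is a factorisation

$$T(z)=U(z)D(z)V(z), \tag{1.2}$$

where all factors are analytic, $D$ is diagonal, and $U,V$ are well conditioned instead of unitary. Factorisations with merely invertible $U,V$ go back to Wedderburn [22]. Related reductions have been developed for matrix polynomials [15, 18] and operator functions [20], but they come without uniform bounds for the transformations. In fact, no such bound exists unless $T$ may be perturbed (Example 4.2). Ordinary elimination is also problematic, since it uses analytic left inverses, whose norms can be exponential in $n$ [21].

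For $T(z)=zI-A$, the question with a perturbation allowed is the approximate diagonalisation problem of Davies [8]. Banks *et al.* [2] proved that if $\|A\|\le1$, then a perturbation of norm $\varepsilon$ produces an eigenvector matrix with condition number $\mathscr O(n^{3/2}/\varepsilon)$. Results of this type underlie provably fast eigensolvers [1], and Colbrook [5] recently gave a deterministic version. Applied to a linearisation of (1.1), they diagonalise a larger matrix and do not give (1.2). A NEP can have many more than $n$ eigenvectors, and a single invertible $n\times n$ function has to turn all of them into coordinate vectors.

Here we solve the nonlinear problem. Let $0<\varepsilon,\tau\le1$, and let $T$ be analytic with $\|T(z)\|\le1$ for $|z|<1+\tau$. We show that there is a constant matrix $E$, $\|E\|\le\varepsilon$, such that for every $m=1,\cdots,n$,

$$T(z)+E=U(z)\operatorname{diag}\big(d_1(z),\cdots,d_m(z),1,\cdots,1\big)V(z),\qquad |z|\le1, \tag{1.3}$$

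where the $d_i$ are finite Blaschke products and the condition numbers over the disc satisfy

$$\kappa(U),\ \kappa(V)\le\Big(\frac{2n}{\varepsilon\tau}\Big)^{C}\Big(\frac{400}{\varepsilon}\Big)^{n/m} \tag{1.4}$$

with an absolute constant $C$. Nothing is assumed about the number, separation or Jordan structure of the eigenvalues of $T$. A version with a domain-dependent exponent holds on compact subsets of any open set.

Conversely, for $\varepsilon\le1/8$ there is a $T$ for which every factorisation (1.3) has

$$\kappa(U),\ \kappa(V)\ge\varepsilon\,(7\varepsilon)^{-n/m}. \tag{1.5}$$

Thus the worst-case cost of reducing a NEP to $m$ scalar equations is $\varepsilon^{-n/m+\mathscr O(1)}$ as $\varepsilon\to0$. It is polynomial when $m$ is proportional to $n$, and exponential for a single equation. We know of no earlier polynomial bound for general analytic $T$. For $zI-A$, the bound of [2] is better than ours.

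The Gaussian perturbation and the area argument in Lemma 3.3 are adapted from [2]. We also use Blaschke–Potapov products [19], volume maximisation [10], the partition argument of Lovász [17] and Mills [9, Ch. X], and standard block identities for completing left-invertible matrices [14]. The main new step is Lemma 3.2. It shows that after a transformation close to the identity, half of the coordinates of the eigenvectors suffice for stable interpolation. The other half are then free to carry the diagonal form.

Section 2 describes the construction and Section 3 estimates its condition numbers. Lower bounds are proved in Section 4, and Section 5 concludes.

## 2. Analytic Diagonalisation for NEP

Let $\mathbb D$ be the open unit disc and $\Omega\subseteq\mathbb D$ a finite union of open discs. The main case is $\Omega=\mathbb D$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $e_i$ for the coordinate vectors, and set

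$$\|F\|_\Omega=\max_{z\in\overline\Omega}\|F(z)\|,\qquad \kappa(V)=\|V\|_\Omega\|V^{-1}\|_\Omega .$$

A *diagonalisation* of $T$ on $\overline\Omega$ is a factorisation (1.2) whose factors are analytic near $\overline\Omega$, with $U,V$ nonsingular and $D$ diagonal. For the ordered singular values it gives

$$\frac{\sigma_i(D(z))}{\|U^{-1}\|_\Omega\|V^{-1}\|_\Omega}\le\sigma_i(T(z))\le\|U\|_\Omega\|V\|_\Omega\,\sigma_i(D(z)),\qquad z\in\overline\Omega. \tag{2.1}$$

Hence all singular values are moduli of analytic functions up to the factor $\kappa(U)\kappa(V)$.

We say that $T$ has *simple spectrum* in $\Omega$ if it is analytic near $\overline\Omega$, nonsingular on $\partial\Omega$, and the zeros $\lambda_1,\cdots,\lambda_N$ of $\det T$ in $\Omega$ are simple. Assume this, and put

$$\mu=\max_{\partial\Omega}\|T\|\,\max_{\partial\Omega}\|T^{-1}\|.$$

If $N=0$, then $U=T$, $D=V=I$ is a diagonalisation with $\kappa(U)=\mu$. We therefore take $N\ge1$.

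Let $u_j,v_j$ be unit left and right null vectors of $T(\lambda_j)$. By the Keldysh theorem [12], the number $s_j=u_j^HT'(\lambda_j)v_j$ is nonzero and

$$T(z)^{-1}=\frac{v_ju_j^H}{s_j(z-\lambda_j)}+\mathscr O(1),\qquad z\to\lambda_j. \tag{2.2}$$

The rows $\ell_j(z)=u_j^HT(z)/(s_j(z-\lambda_j))$ are analytic near $\overline\Omega$ and satisfy

$$\ell_j(\lambda_k)v_k=\delta_{jk}. \tag{2.3}$$

With the Blaschke factors $b_j(z)=(z-\lambda_j)/(1-\bar\lambda_jz)$, define

$$\Gamma=\sum_{j=1}^N\|\ell_j\|_\Omega,\qquad \Delta=\min_j\prod_{k\ne j}|b_k(\lambda_j)|,\qquad \rho=\min_j\operatorname{dist}(\lambda_j,\partial\Omega).$$

By (2.3), $\|\ell_j\|_\Omega\ge1$, so that $N\le\Gamma$. The number $\Delta\in(0,1]$ can be exponentially small in $n$. The first two algorithms ensure that only its roots enter the estimates.

**Algorithm 2.1.** Given $r\ge1$ and any assignment of classes $i(j)\in\{1,\cdots,r\}$ to the eigenvalues:

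1. Compute $\pi_j=\prod_{k\ne j,\ i(k)=i(j)}b_k(\lambda_j)$ for all $j$.
2. If $|\pi_j|<\Delta^{1/r}/2$ for some $j$, change this $i(j)$ so as to maximise $|\pi_j|$ and return to Step 1.
3. Set $d_i=\prod_{i(j)=i}b_j$ for $i=1,\cdots,r$.

**Algorithm 2.2.** Given $a_1,\cdots,a_N\in\mathbb C^p$ and $\delta>0$, start from any nonzero vectors $x_j$ with $\|x_j-a_j\|\le\delta$.

1. For each $j$, form a $p\times p$ function $\Theta_j$. Begin with $\Theta_j=I$. For each $k\ne j$ in turn, replace $\Theta_j$ by $(I-P+b_kP)\Theta_j$, where $P$ is the orthogonal projector onto the line spanned by $\Theta_j(\lambda_k)x_k$.
2. Set $\xi_j=\Theta_j(\lambda_j)x_j$.
3. If $\|\xi_j\|<\delta\Delta^{1/p}/2$ for some $j$, take a unit dominant right singular vector $w$ of $\Theta_j(\lambda_j)$. Replace this $x_j$ by whichever of $a_j\pm\delta w$ has the longer image under $\Theta_j(\lambda_j)$, and return to Step 1.
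4. Set $h_j(z)=\xi_j^H\Theta_j(z)/\|\xi_j\|^2$.

The diagonalisation is assembled from their outputs.

**Algorithm 2.3.** Given $1\le m\le n$, put $p=\lceil n/2\rceil$, $q=n-p$, $r=\min(m,q)$ and $Q=2\Delta^{-1/r}$.

1. Run Algorithm 2.1 and set $B=\operatorname{diag}(d_1,\cdots,d_r)$.
2. Split each $v_j$ into its upper part $a_j\in\mathbb C^p$ and lower part $y_j\in\mathbb C^q$. Run Algorithm 2.2 with $\delta=1/(2\Gamma)$.
3. Set
$$V_1=I+\sum_j\begin{pmatrix}x_j-a_j\\0\end{pmatrix}\ell_j,\qquad V_2=\begin{pmatrix}I_p&0\\-\sum_jy_jh_j&I_q\end{pmatrix}.$$
4. With $e_i\in\mathbb C^r$, set
$$G=\sum_j\frac{d_{i(j)}}{b_j}\,x_je_{i(j)}^T,\qquad F=\sum_j\frac{1}{\pi_j}\,e_{i(j)}h_j .$$
5. If $2r>q$, set
$$M_0=\begin{pmatrix}I_p&0\\-F&I_r\end{pmatrix}\begin{pmatrix}I_p&G\\0&I_r\end{pmatrix}.$$
If $2r\le q$, set
$$R=\begin{pmatrix}G\\B\end{pmatrix},\qquad L=\big(F,\ (I-FG)B^{-1}\big),\qquad M_0=\begin{pmatrix}I_{p+r}&R\\Q^{-1}L&0\end{pmatrix}.$$
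6. Extend $M_0$ to the $n\times n$ function $M_0\oplus I$. Obtain $M$ by moving the columns that come from the last $r$ columns of $M_0$ to the front.
7. Set $V=M^{-1}V_2V_1$, $D=B\oplus I_{n-r}$ and $U=TV^{-1}D^{-1}$.

## 3. Conditioning of Analytic Diagonalisation

We first analyse the two auxiliary algorithms.

**Lemma 3.1.** *Algorithm 2.1 terminates, and then $|\pi_j|\ge\Delta^{1/r}/2$ for all $j$.*

*Proof.* Fix $j$. The $r$ values of $|\pi_j|$ obtained from the possible choices of $i(j)$ have the product $\prod_{k\ne j}|b_k(\lambda_j)|\ge\Delta$. The largest is therefore at least $\Delta^{1/r}$, and Step 2 at least doubles $|\pi_j|$.

Since $|b_k(\lambda_j)|=|b_j(\lambda_k)|$, it also at least doubles the product of these numbers over all unordered pairs in a common class. That product lies between $\Delta^{N/2}$ and $1$, so only finitely many changes occur. □

**Lemma 3.2.** *Algorithm 2.2 terminates. The resulting rows $h_j$ are analytic near $\overline{\mathbb D}$, and*

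$$\|x_j-a_j\|\le\delta,\qquad h_j(\lambda_k)x_k=\delta_{jk},\qquad \|h_j\|_{\mathbb D}\le\frac{2}{\delta\Delta^{1/p}}. \tag{3.1}$$

*Proof.* Each factor $I-P+b_kP$ is unitary on the unit circle and has determinant $b_k$. The points $\lambda_k$ are distinct, so the vector defining $P$ is nonzero whenever $x_k\neq0$. By construction,

$$\|\Theta_j\|_{\mathbb D}\le1,\qquad \Theta_j(\lambda_k)x_k=0\quad(k\ne j),\qquad \det\Theta_j=\prod_{k\ne j}b_k .$$

The determinant does not depend on the vectors $x_k$. Whatever they are, we have

$$\|\Theta_j(\lambda_j)\|\ge|\det\Theta_j(\lambda_j)|^{1/p}\ge\Delta^{1/p}.$$

One of $a_j\pm\delta w$ thus has an image of length at least $\delta\Delta^{1/p}$. Since $\Theta_j$ does not depend on $x_j$, Step 3 at least doubles $\|\xi_j\|$ and keeps $x_j$ nonzero.

To prove termination, consider the Hardy space $H^2$ of rows of length $p$ and the functionals

$$\varphi_k(h)=(1-|\lambda_k|^2)^{1/2}h(\lambda_k)x_k,\qquad k=1,\cdots,N.$$

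They are linearly independent, and $\|\varphi_k\|=\|x_k\|$. Their Gram determinant $W$ is therefore positive, and by the Hadamard inequality it never exceeds $\prod_k(\|a_k\|+\delta)^2$.

Right multiplication by one factor $I-P+b_kP$ is an isometry of $H^2$ whose range has codimension one. Hence $g\mapsto g\Theta_j$ is an isometry whose range has codimension $N-1$. This range lies in the common kernel of the $\varphi_k$, $k\ne j$, and so coincides with it.

The distance from $\varphi_j$ to the span of the other functionals is the norm of its restriction to this kernel, namely

$$\sup_{\|g\|_{H^2}=1}(1-|\lambda_j|^2)^{1/2}\big|g(\lambda_j)\Theta_j(\lambda_j)x_j\big|=\|\xi_j\|.$$

Consequently $W=W_j\|\xi_j\|^2$, where $W_j$ is the Gram determinant of the other functionals. Every replacement multiplies $W$ by at least four, so the algorithm stops. At that point $\|\xi_j\|\ge\delta\Delta^{1/p}/2$ for all $j$, and (3.1) follows from Step 4. □

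These lemmas give a bound which involves no perturbation of $T$.

**Theorem 3.1.** *Let $T$ have simple spectrum in $\Omega$, with $N\ge1$, and let $1\le m\le n$. Then Algorithm 2.3 produces a diagonalisation in which at most $m$ diagonal entries of $D$ differ from one, and*

$$\kappa(V)\le C\,\Gamma^{11}\Delta^{-1/m-16/n},\qquad \kappa(U)\le\beta\mu\,\kappa(V). \tag{3.2}$$

*Here $C$ is an absolute constant, $\beta=1$ if $\Omega=\mathbb D$, and $\beta=3\Gamma\Delta^{-3/m}/\rho$ otherwise.*

*Proof.* Put $S=4\Gamma\Delta^{-2/n}$. Since $p\ge n/2$, Lemma 3.2 gives $\|h_j\|_{\mathbb D}\le S$. Moreover, $\|V_1-I\|_\Omega\le\delta\Gamma=1/2$. Therefore

$$\kappa(V_1)\le3,\qquad \kappa(V_2)\le(1+NS)^2\le4N^2S^2. \tag{3.3}$$

By (2.3) and (3.1),

$$V_1(\lambda_j)v_j=\begin{pmatrix}x_j\\y_j\end{pmatrix},\qquad V_2(\lambda_j)V_1(\lambda_j)v_j=\begin{pmatrix}x_j\\0\end{pmatrix}. \tag{3.4}$$

Next, $\|x_j\|\le3/2$, and $|\pi_j|\ge1/Q$ by Lemma 3.1. Hence

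$$\|G\|_{\mathbb D}\le2N,\qquad \|F\|_{\mathbb D}\le NQS.$$

If $k\neq j$ belongs to the class of $j$, then $d_{i(k)}/b_k$ vanishes at $\lambda_j$. It follows that

$$G(\lambda_j)e_{i(j)}=\pi_jx_j,\qquad F(\lambda_j)G(\lambda_j)e_{i(j)}=e_{i(j)}. \tag{3.5}$$

Thus the $i$-th column of $I-FG$ is divisible by $d_i$, and $(I-FG)B^{-1}$ is analytic near $\overline{\mathbb D}$. Since $B$ is unitary on the unit circle, the norm of this function is at most $1+2N^2QS$.

Suppose first that $2r>q$. Then $r>n/4$, so $Q\le2\Delta^{-4/n}$. The triangular factors of $M_0$ give

$$\kappa(M)\le(1+NQS)^2(1+2N)^2\le36N^4Q^2S^2.$$

Together with (3.3) and $N\le\Gamma$, this yields $\kappa(V)\le C\Gamma^{10}\Delta^{-16/n}$.

Suppose now that $2r\le q$, so that $r=m$. We have $LR=I_r$, $\|R\|_{\mathbb D}\le3N$ and $\|L\|_{\mathbb D}\le4N^2QS$. Multiplication shows that

$$M_0^{-1}=\begin{pmatrix}I-RL&QR\\L&-QI_r\end{pmatrix}.$$

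Hence $\|M\|_\Omega\le8N^2S$ and $\|M^{-1}\|_\Omega\le21N^3QS$. Only one factor $Q$ appears in their product, and (3.3) yields

$$\kappa(V)\le CN^7S^4Q\le C'\Gamma^{11}\Delta^{-1/m-8/n}.$$

This proves the first estimate in both cases.

In either case, (3.5) and $B(\lambda_j)e_{i(j)}=0$ show that column $i(j)$ of $M(\lambda_j)$ equals $\pi_j\binom{x_j}{0}$. By (3.4),

$$V(\lambda_j)^{-1}e_{i(j)}=\pi_jv_j .$$

For $i\le r$, the $i$-th column of $TV^{-1}$ therefore vanishes at the zeros of $d_i$, so $U$ is analytic near $\overline\Omega$. Its determinant $\det T/(\det V\prod_jb_j)$ has no zeros in $\overline\Omega$. The maximum principle, applied to $U=TV^{-1}D^{-1}$ and $U^{-1}=DVT^{-1}$, now gives

$$\kappa(U)\le\mu\,\kappa(V)\max_{\partial\Omega}\|D^{-1}\|.$$

If $\Omega=\mathbb D$, the last factor is one. In general, we use the partial fractions

$$\frac1{d_i(z)}=\prod_{i(j)=i}(-\bar\lambda_j)+\sum_{i(j)=i}\frac{1-|\lambda_j|^2}{\pi_j(z-\lambda_j)}.$$

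They bound this factor by $1+NQ/\rho$, which is at most $3\Gamma\Delta^{-3/m}/\rho$ because $r\ge m/3$. □

It remains to control $\Gamma$, $\Delta$, $\mu$ and $\rho$. Let $\Omega_\tau=\{z:\operatorname{dist}(z,\Omega)<\tau\}$, and let $Z$ be an $n\times n$ matrix with independent entries of density $\pi^{-1}e^{-|\zeta|^2}$ on $\mathbb C$.

**Lemma 3.3.** *Let $0<\varepsilon,\tau\le1$, and let $T$ be analytic with $\|T(z)\|\le1$ in $\Omega_\tau$. Put $\gamma=\varepsilon/(30\sqrt n)$, $E=\gamma Z$ and $f=\det(T+E)$. With probability at least $1/2$, the following statements hold:*

(a) *$\|E\|\le\varepsilon$, and $T+E$ has simple spectrum in $\Omega$.*

(b) *$|f'(\lambda_j)|\ge(\varepsilon/200)^n$ at every zero $\lambda_j\in\Omega$ of $f$.*

(c) *The quantities $\mu$ and, if $N\geq1$, $\Gamma$ and $1/\rho$, formed for $T+E$, are at most $(2n/(\varepsilon\tau))^C$, where $C$ depends only on $\Omega$.*

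*Proof.* We first show that for every fixed matrix $A$ and $t>0$,

$$\mathbb P\big(|\det(A+Z)|\le t\big)\le\frac{t^2}{(n-1)!},\qquad \mathbb P\big(\sigma_{min}(A+Z)\le t\big)\le n^2t^2. \tag{3.6}$$

Let $g$ be a standard Gaussian vector in $\mathbb C^k$ and let $a$ be fixed. For $k=1$ we have $\mathbb P(|a+g|\le t)\le t^2$. For $k\ge2$,

$$\mathbb E\|a+g\|^{-2}=\int_0^\infty\mathbb E\,e^{-s\|a+g\|^2}ds\le\int_0^\infty(1+s)^{-k}ds=\frac1{k-1}.$$

The modulus of the determinant is the product of the distances of the columns from the spans of their predecessors. Conditionally on the predecessors, these distances have the form $\|a+g\|$ with $k=n,n-1,\cdots,1$. Using the probability estimate for the last column and the moment estimate for the others gives the first inequality in (3.6). If $\sigma_{min}\le t$, then some column lies within $t\sqrt n$ of the span of the others. A union bound gives the second inequality.

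Almost surely, $f$ does not vanish identically on any component of $\Omega$, and then

$$\liminf_{t\to0}\frac{\operatorname{area}\{z\in\Omega:|f(z)|\le t\}}{\pi t^2}\ge\sum_j|f'(\lambda_j)|^{-2},$$

where a multiple zero contributes $+\infty$. Since $\Omega$ has area at most $\pi$, the Fubini theorem, the Fatou lemma and (3.6) imply

$$\mathbb E\sum_j|f'(\lambda_j)|^{-2}\le\frac{1}{\gamma^{2n}(n-1)!}\le n\Big(\frac{50}{\varepsilon}\Big)^{2n}.$$

In particular, all zeros in $\Omega$ are almost surely simple. By (2.2), $\sigma_{min}(T(z)+E)=(1+o(1))|s_j||z-\lambda_j|$ near $\lambda_j$. The same area argument therefore gives

$$\mathbb E\sum_j|s_j|^{-2}\le n^2/\gamma^2 .$$

A real standard Gaussian $n\times n$ matrix has expected norm at most $2\sqrt n$ [7], so $\mathbb E\|Z\|\le3\sqrt n$. By the Markov inequality, each of the estimates

$$\|E\|\le\varepsilon,\qquad \sum_j|f'(\lambda_j)|^{-2}\le10n\Big(\frac{50}\varepsilon\Big)^{2n},\qquad \sum_j|s_j|^{-2}\le\frac{10n^2}{\gamma^2}$$

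fails with probability at most $1/10$. The second one implies (b), since $10n\le16^n$.

For $z,w\in\overline\Omega$, we have

$$\|T(z)-T(w)\|\le2|z-w|/\tau. \tag{3.7}$$

This is the Schwarz lemma if $|z-w|<\tau$, and is trivial otherwise. Hence $1\le\|\ell_j\|_\Omega\le2/(\tau|s_j|)$, and the third estimate gives

$$\Gamma\le\sum_j\|\ell_j\|_\Omega^2\le\frac{40n^2}{\tau^2\gamma^2}.$$

Finally, for $0<h\le1$ the set $\partial\Omega$ has an $h$-net of at most $C_\Omega/h$ points, where $C_\Omega\geq1$. Take $t=\tau\gamma^2/(40C_\Omega n^2)$ and $h=\tau t/4$. By (3.6), with probability at least $9/10$ we have $\sigma_{min}(T+E)>t$ at all points of the net. Then (3.7) gives $\sigma_{min}(T+E)\ge t/2$ on $\partial\Omega$, and hence $\mu\le4/t$ and $\rho\ge\tau t/4$. All four events hold together with probability at least $3/5$. □

We can now prove the main result.

**Theorem 3.2.** *Let $n\ge2$ and $0<\varepsilon\le1$.*

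(a) *Let $0<\tau\le1$, and let $T$ be an analytic $n\times n$ function with $\|T(z)\|\le1$ for $|z|<1+\tau$. There is a constant matrix $E$, $\|E\|\le\varepsilon$, such that for every $1\le m\le n$ the function $T+E$ has a diagonalisation* (1.3) *on $\overline{\mathbb D}$ with*

$$\kappa(U),\ \kappa(V)\le\Big(\frac{2n}{\varepsilon\tau}\Big)^{C}\Big(\frac{400}{\varepsilon}\Big)^{n/m},$$

*where $C$ is absolute. The matrix $E=\varepsilon Z/(30\sqrt n)$ has these properties with probability at least $1/2$.*

(b) *Let $\mathscr K$ be a compact subset of an open set $\mathscr D\subseteq\mathbb C$, and let $T$ be an analytic $n\times n$ function with $\|T(z)\|\le1$ in $\mathscr D$. There is a constant matrix $E$, $\|E\|\le\varepsilon$, such that for every $1\le m\le n$ the function $T+E$ has a diagonalisation near $\mathscr K$ with at most $m$ diagonal entries different from one. The condition numbers of $U,V$ over $\mathscr K$ are at most $n^C(2/\varepsilon)^{Cn/m}$, where $C$ depends only on $\mathscr K$ and $\mathscr D$.*

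*Proof.* (a) Apply Lemma 3.3 with $\Omega=\mathbb D$. If $N=0$, take $U=T+E$ and $D=V=I$. Otherwise, the maximum principle gives $|f|\le2^n\prod_k|b_k|$ in $\mathbb D$. Dividing by $|z-\lambda_j|$ and letting $z\to\lambda_j$, we find

$$\prod_{k\ne j}|b_k(\lambda_j)|\ge2^{-n}(1-|\lambda_j|^2)|f'(\lambda_j)|.$$

Thus $\Delta\ge\rho\,(\varepsilon/400)^n$. Since $1/m+16/n\le9$,

$$\Delta^{-1/m-16/n}\le\rho^{-9}(400/\varepsilon)^{n/m+16}.$$

The assertion follows from Theorem 3.1 and Lemma 3.3(c).

(b) Cover $\mathscr K$ by a finite union $\Omega$ of open discs with $\overline\Omega\subset\mathscr D$. After an affine change of variable, $\Omega\subseteq\mathbb D$ and $\Omega_\tau\subseteq\mathscr D$ for a fixed $\tau\in(0,1]$. Apply Lemma 3.3, and assume again that $N\ge1$.

If $f$ has $\nu$ further zeros within distance $\tau/2$ of $\lambda_j$, the Jensen inequality in the disc $|z-\lambda_j|<\tau$ gives $\tau|f'(\lambda_j)|\le2^{n-\nu}$. Covering $\Omega$ by finitely many sets of diameter $\tau/2$ and using Lemma 3.3(b), we obtain $N\le Cn\log(2/\varepsilon)$.

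By the maximum principle in $\Omega_\tau$, the function $f/\prod_k(z-\lambda_k)$ is bounded by $2^n\tau^{-N}$. Evaluating it at $\lambda_j$ and using $|b_k(\lambda_j)|\ge|\lambda_j-\lambda_k|/2$, we get

$$\Delta\ge(\tau/2)^N(\varepsilon/400)^n\ge(\varepsilon/2)^{C'n}.$$

Theorem 3.1 and Lemma 3.3(c) complete the proof. □

In particular, a matrix polynomial of degree $d\geq1$ with $\|T\|_{\mathbb D}\le1$ is bounded by $e$ for $|z|<1+1/d$. Part (a), applied to $T/e$ with $m=n$, gives condition numbers $(2nd/\varepsilon)^C$ with an absolute $C$.

## 4. Examples

The following examples show what cannot be improved in Theorem 3.2. Throughout, $\Omega=\mathbb D$, and the perturbation $E$ may be any function analytic near $\overline{\mathbb D}$. Eigenvalues of $T+E$ are counted with multiplicity, by the argument principle along $T+tE$, $0\le t\le1$.

**Example 4.1** (No continuous SVD). Let

$$T(z)=\begin{pmatrix}1&z\\0&1\end{pmatrix}.$$

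For $z=te^{i\phi}$ with $t>0$,

$$\frac{T^H(z)T(z)-I}{t}=\begin{pmatrix}0&e^{i\phi}\\e^{-i\phi}&t\end{pmatrix}.$$

If the right singular vectors were continuous at $0$, their values there would be eigenvectors of the limit of this matrix as $t\to0$, for every $\phi$. The limits for $\phi=0$ and $\phi=\pi/2$ have no common eigenvector. Hence [4, Lemma 3.1] fails as stated, even if the diagonal factor may be complex and unordered.

**Example 4.2** (The perturbation and a power of $1/\varepsilon$ are needed). Let $0<\delta\le1/4$ and

$$T(z)=\begin{pmatrix}z&\delta\\0&z\end{pmatrix}\oplus I_{n-2},\qquad \|E\|_{\mathbb D}\le\delta^3/4 .$$

We claim that every diagonalisation of $T+E$ has $K:=\kappa(U)\kappa(V)\ge1/(16\delta)$.

Since $\|T(z)^{-1}\|\le|z|^{-1}+\delta|z|^{-2}$, the function $T+E$ has exactly two eigenvalues in $\overline{\mathbb D}$, both with $|z|<\delta^2$. Moreover,

$$\sigma_n\big((T+E)(\delta)\big)\ge\delta/4,\qquad \sigma_{n-1}\big((T+E)(0)\big)\ge\delta/2 .$$

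The entries of $D$ are bounded by $\alpha=2\|U^{-1}\|_{\mathbb D}\|V^{-1}\|_{\mathbb D}$. If both eigenvalues belong to one entry, the Schwarz lemma bounds it at $z=\delta$ by $2\alpha\delta^2$, and (2.1) gives $\delta/4\le4K\delta^2$. If they belong to different entries, both entries are at most $\alpha\delta^2$ in modulus at $z=0$, and (2.1) gives $\delta/2\le2K\delta^2$. This proves the claim.

Taking $E=0$ and $\delta\to0$ shows that exact diagonalisation admits no uniform bound. For $T/4$ and $\varepsilon=\delta^3/16$, we obtain $K\ge\varepsilon^{-1/3}/41$ even when $m=n$.

**Example 4.3** (The exponent $n/m$ is sharp). Let $T(z)=zI/2$ and $\|E\|_{\mathbb D}\le\varepsilon\le1/8$. Suppose that $T+E=UDV$, where at most $m$ entries of $D$ have zeros.

The function $T+E$ has $n$ eigenvalues, all with $|z|\le2\varepsilon$, so some entry $d_i$ has at least $n/m$ zeros there. Their Blaschke factors have modulus at most $7\varepsilon$ at $z_0=4\varepsilon$. The column $c=V^{-1}e_i$ satisfies $(T+E)c=d_iUe_i$, so $(T+E)c$ is divisible by these factors. Since $\|T+E\|_{\mathbb D}\le1$ and $\sigma_{min}((T+E)(z_0))\ge\varepsilon$, we have

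$$\frac{\varepsilon}{\|V\|_{\mathbb D}}\le\varepsilon\|c(z_0)\|\le\big\|(T+E)(z_0)c(z_0)\big\|\le(7\varepsilon)^{n/m}\|V^{-1}\|_{\mathbb D}.$$

This is (1.5) for $V$, and transposition gives it for $U$.

**Example 4.4** (Few scalar equations cannot measure the backward error). Let $n\varepsilon\le1/30$ and

$$T(z)=\tfrac12\operatorname{diag}(z-5\varepsilon,\ z-10\varepsilon,\ \cdots,\ z-5n\varepsilon),\qquad\|E\|_{\mathbb D}\le\varepsilon.$$

Then $T+E$ has one eigenvalue in each disc $|z-5j\varepsilon|\le2\varepsilon$. Let $g_1,\cdots,g_m$ be analytic and bounded by one in $\mathbb D$. Assume that each eigenvalue is a zero of some $g_i$, and that

$$\sigma_{min}\big((T+E)(z)\big)\le K\min_i|g_i(z)|,\qquad z\in\mathbb D.$$

Some $g_i$ has at least $n/m$ zeros with $|z|\le7n\varepsilon$. At $z_0=-7n\varepsilon$, its modulus is therefore at most $(15n\varepsilon)^{n/m}$, while the smallest singular value is at least $n\varepsilon$. Hence

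$$K\ge n\varepsilon\,(15n\varepsilon)^{-n/m}.$$

The obstruction thus does not depend on using a factorisation. It also applies to the Smith form of $T+E$, which has a single entry $d$ with zeros. Taking $g_1=d/(\|U^{-1}\|_{\mathbb D}\|V^{-1}\|_{\mathbb D})$ shows that its transformations satisfy $\kappa(U)\kappa(V)\ge n\varepsilon(15n\varepsilon)^{-n}$.

**Example 4.5** (The matrix must be square). Let $T(z)$ be the $(n+1)\times n$ bidiagonal matrix with $z$ on the diagonal and $-1/2$ below it, and let $\|E\|_{\mathbb D}\le1/(8n)$. We have

$$\sigma_{min}^2(T(z))=|z|^2+\frac14-|z|\cos\frac{\pi}{n+1}\ge\frac1{(n+1)^2},$$

so $T+E$ has full column rank. Its upper $n\times n$ block $A$ has $n$ eigenvalues with $|z|\le5/8$, and $\|A(3/4)^{-1}\|\le8$. Its last row has norm at most $5/8$.

Suppose that $T+E=U\binom D0V$ with analytic nonsingular $U,V$. The last row $(y,\eta)$ of $U^{-1}$, where $\eta$ is scalar, annihilates $T+E$. It is therefore an analytic multiple of the nowhere vanishing row of signed maximal minors, and $\det A$ divides $\eta$. The Schwarz lemma gives $|\eta(3/4)|\le(44/47)^n\|U^{-1}\|_{\mathbb D}$. Since also $\|y(3/4)\|\le5|\eta(3/4)|$, we obtain

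$$\kappa(U)\ge\tfrac16(47/44)^n .$$

No bound polynomial in $n/\varepsilon$ is possible for rectangular functions in general.

## 5. Conclusion

An analytic SVD need not exist in a complex variable. Nevertheless, after a constant perturbation of relative size $\varepsilon$, every bounded analytic square matrix function can be diagonalised on a given compact subset of its domain by analytic transformations whose condition numbers are polynomial in $n/\varepsilon$. On a disc with a fixed margin of analyticity, the optimal worst-case condition number for $m$ scalar equations is $\varepsilon^{-n/m+\mathscr O(1)}$ as $\varepsilon\to0$. The construction uses the eigenpairs of the perturbed problem and is not itself an eigensolver. We have not determined the best value of the additive constant in the exponent.
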